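\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\title{Near-Optimal Capture of an Equally Fast Target using Projective Shaping of its Voronoi Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

In interception and area defence, a team of pursuers often has to catch a single evader in open space. If the pursuers are no faster than the evader, they can succeed only by surrounding it. The practical question is then how long capture must take, and which policy comes close to that time.

The question is a minimum-time differential game in the sense of Isaacs \cite{isaacs}. For equal speeds and a positive capture radius in the plane, the game is solved for two pursuers, and Ref.~\cite{cg24} records it as open for three or more. The open-loop solution, in which the evader runs to the farthest point that it can reach first, is studied in \cite{vm19,vm20}. It bounds the capture time from below, but it is not in general a feedback saddle point \cite{vm20}. Explicit upper bounds for a strictly slower evader are given in \cite{dorothy,patra}.

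For equal speeds, the classical policy is parallel pursuit, in which every line of sight keeps its direction. It achieves point capture in any dimension when the evader starts in the interior of the pursuers' convex hull \cite{psh}. Turn-based versions are developed in \cite{kr,bs}. The closest earlier result on optimality is due to Casini and Garulli \cite{cg20}: for three pursuers in the plane and point capture, parallel pursuit takes at most twice the minimum time. Their proof uses the triangular shape of the Voronoi cell, and they leave larger teams for future work.

Other policies act on the evader's Voronoi cell. Its area is minimized in a bounded arena in \cite{zhou}. Kumar and Ratnoo \cite{kumar} prescribe a contraction of the planar cell towards its centroid and solve for the pursuer velocities, using the evader's current velocity. Their main theorem gives the area as $A_e(0)\exp(-2Kt)$ for a gain $K>0$. That policy can require the pursuers to outrun the evader, however small $K$ is. Its bound on the capture time diverges as the capture radius tends to zero, and it is not compared with the minimum time.

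This paper keeps the idea of \cite{kumar} of prescribing the motion of the region, and replaces the contraction by a projective motion. The agents are single integrators in obstacle-free $\mathbb R^d$, $d\ge2$, and the pursuers observe the evader's current velocity. The number of pursuers and their capture radii, which may be zero, are arbitrary. Let $\rho$ be the distance from the evader to the farthest point of its initial proximity region, and let $T^*$ be the minimum guaranteed capture time. There are three contributions.
\begin{enumerate}
\item For pursuers with the same speed limit as the evader and $\rho<\infty$, the proposed policy decreases the volume of the region monotonically and captures the evader by time $4\rho$.
\item The minimum time is thereby determined up to a universal constant for every initial configuration:
\[
\rho\le T^*\le4\rho\ \text{ for equal speeds},\qquad
\rho\le T^*\le5\rho\ \text{ if no pursuer is slower than the evader}.
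\]
To the author's knowledge, no factor independent of the dimension, the team size and the capture radii was known. The factor $4$ cannot be lowered below $2$. In the special case treated in \cite{cg20}, the factor $2$ obtained there remains better.
\item At equal speeds, every policy that keeps the lines of sight fixed, including parallel pursuit, can need time $2\sqrt d\,\rho$ for point capture. The proposed policy also works from sampled positions alone, at the cost of adding one sampling period to the time and to the capture radii.
\end{enumerate}

Section~\ref{sec:2} states the problem, and Section~\ref{sec:3} describes the proximity region. The policy and the main theorem are in Section~\ref{sec:4}. Section~\ref{sec:5} treats three cases analytically, and Section~\ref{sec:6} concludes.

\section{Problem Statement}\label{sec:2}

An evader at $e(t)$ and $N$ pursuers at $p_1(t),\dots,p_N(t)$ move in $\mathbb R^d$, $d\ge2$, according to
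\begin{equation}
\dot e=v,\quad |v|\le1,\qquad \dot p_i=u_i,\quad |u_i|\le\nu_i,
\end{equation}
where the inputs are measurable and $\nu_i\ge1$. The term \emph{equal speeds} means that $\nu_i=1$ for all $i$. Pursuer $i$ has a capture radius $r_i\ge0$. The capture time $t_C$ is the first time at which $|p_i-e|\le r_i$ for some $i$. The assumptions are:
\begin{enumerate}[label=(A\arabic*)]
\item Initially $|p_i-e|>r_i$ for all $i$.
\item There are no obstacles.
\item Each pursuer knows the initial configuration. At each time it knows its position relative to the evader and the evader's current velocity.
\end{enumerate}
The evader's velocity is also used in \cite{psh,cg20,kumar}. Section~\ref{sec:sampled} shows how to do without it.

A causal policy \emph{guarantees capture by time $T$} if, for every evader input, closed-loop trajectories exist and all of them have $t_C\le T$. The infimum of such $T$ over all policies is $T^*$. The lower bounds on $T^*$ below hold against arbitrary admissible pursuer trajectories, so they do not depend on the class of policies.

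\section{Evader Proximity Region}\label{sec:3}

\subsection{The Region and its Radius}

For $t<t_C$, define
\begin{equation}
g_i(q,t)=|q-p_i(t)|-\nu_i|q-e(t)|-r_i,\qquad
S(t)=\{q:\ g_i(q,t)\ge0\text{ for all }i\}.
\end{equation}
The proximity region $S(t)$ is the evader's dominance region \cite{isaacs}. For equal speeds and $r_i=0$, it is the Voronoi cell used in \cite{kumar}. Its volume is denoted by $A_e(t)$, and its initial radius is
\begin{equation}
\rho=\sup\{|q-e(0)|:\ q\in S(0)\}.
\end{equation}
Pursuer $i$ is said to \emph{cover} $q$ at time $t$ if $g_i(q,t)\le0$.

\begin{property}\label{p:convex}
The set $S(t)$ is closed and convex. If $q\in S(t)$ and $0\le\lambda<1$, then no pursuer covers $e+\lambda(q-e)$.
\end{property}
\begin{proof}
With $x=q-e$, the inequality $g_i\ge0$ is equivalent to
\begin{equation}\label{eq:convex}
(\nu_i^2-1)|x|^2+2\nu_ir_i|x|+2(p_i-e)\cdot x\le|p_i-e|^2-r_i^2,
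\end{equation}
and the same holds for the strict inequalities. The left side is convex in $x$ and vanishes at $x=0$. The right side is positive.
\end{proof}

By Eq.~\eqref{eq:convex}, $\rho$ is finite if some $\nu_i>1$. For equal speeds, it is finite exactly when $e(0)$ is interior to the convex hull of the capture balls. The uncovered points form an open subset of $S(0)$, so
\begin{equation}\label{eq:covered}
\text{every $q$ with $|q-e(0)|\ge\rho$ is covered at time $0$.}
\end{equation}

The following lower bound is standard; see \cite{vm20,cg20}.

\begin{proposition}\label{p:lower}
For every initial configuration, $T^*\ge\rho$.
\end{proposition}
\begin{proof}
Let the evader run at unit speed straight towards $q\in S(0)$. For $t<|q-e(0)|$, Property~\ref{p:convex} gives $|e(t)-p_i(0)|>\nu_it+r_i$ for all $i$. Hence $|e(t)-p_i(t)|>r_i$.
\end{proof}

\subsection{Relation between Motion of Agents and Covered Points}

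Let $\nu_i=1$, and let $q(t)$ be a moving point distinct from $e$ and $p_i$. Denote by $\omega$ and $\omega'$ the unit vectors along $q-e$ and $q-p_i$. Then
\begin{equation}\label{eq:gdot}
\frac{d}{dt}g_i(q(t),t)=\omega'\cdot(\dot q-u_i)-\omega\cdot(\dot q-v).
\end{equation}
To keep a moving point covered, the pursuer must make this derivative nonpositive when $g_i=0$. A prescribed motion of points thus imposes a family of linear inequalities on $u_i$. The task is to find a motion that collapses the region in finite time and for which these inequalities have a solution with $|u_i|\le1$.

\section{Proposed Motion Policy}\label{sec:4}

Until Proposition~\ref{p:fast}, the speeds are equal and $\rho<\infty$. Fix a deadline $T\ge4\rho$. Any upper bound on $\rho$ can be used to choose it.

\subsection{Motion of the Region}

For $0\le t<T$, put $R(t)=\frac34(T-t)$. Points are moved by the law
\begin{equation}\label{eq:flow}
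\dot q=\tfrac14v-\tfrac34(1-v\cdot y)\,y,\qquad y=\frac{q-e}{R}.
\end{equation}
In the scaled coordinate $y$, this reads
\begin{equation}\label{eq:yflow}
\dot y=\frac{(v\cdot y)\,y-v}{T-t}.
\end{equation}
The right side is an infinitesimal isometry of the classical Klein model of hyperbolic space \cite{ratcliffe}. Thus the evader can move a set within the shrinking ball of radius $R$, but it cannot change the hyperbolic diameter of that set. The next lemma verifies what is needed directly.

\begin{lemma}\label{l:klein}
For $t<T$, the flow $\Phi_t$ of Eq.~\eqref{eq:flow} is a diffeomorphism from $\{|q-e(0)|<R(0)\}$ onto $\{|q-e(t)|<R(t)\}$. Let
\[
\mathcal B(t)=\Phi_t\bigl(\{|q-e(0)|\le T/4\}\bigr).
\]
If $e(t)$ is interior to $\mathcal B(t)$, then $|y|<3/5$ at every point of $\mathcal B(t)$.
\end{lemma}
\begin{proof}
Any two solutions of Eq.~\eqref{eq:yflow} satisfy
\begin{equation}\label{eq:pair}
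\frac{d}{dt}(1-y_1\cdot y_2)=(1-y_1\cdot y_2)\,\frac{v\cdot y_1+v\cdot y_2}{T-t}.
\end{equation}
Taking $y_1=y_2$ shows that the open unit ball is invariant in both time directions. The field is smooth in $y$, so the first claim follows. Equation~\eqref{eq:pair} also shows that
\[
I=\frac{1-y_1\cdot y_2}{\sqrt{(1-|y_1|^2)(1-|y_2|^2)}}
\]
is constant. Let $y_1$ describe a point of $\mathcal B$, and let $y_2$ be the solution with $y_2(t)=0$. Since $T/4=R(0)/3$, the hypothesis gives $|y_1(0)|\le1/3$ and $|y_2(0)|<1/3$. Hence $I<(10/9)/(8/9)=5/4$. At time $t$, $I=(1-|y_1(t)|^2)^{-1/2}$, so $|y_1(t)|<3/5$.
\end{proof}

\subsection{Pursuers' Velocity Input}

Fix a pursuer $i$ and introduce the scaled quantities
\begin{equation}
z=\frac{p_i-e}{R},\quad r=\frac{r_i}{R},\quad h=\frac{|z|-r}{2}>0,\quad
\Gamma=\frac{|z|^2-r^2}{2}=2h(h+r).
\end{equation}
The condition $g_i=0$ becomes $|y-z|=|y|+r$, or equivalently $z\cdot y+r|y|=\Gamma$. Lemma~\ref{l:klein} suggests restricting attention to
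\begin{equation}
\Sigma=\{y:\ z\cdot y+r|y|=\Gamma,\ |y|\le3/5\}.
\end{equation}
For $y\in\Sigma$, write $y=L\omega$, $y-z=(L+r)\omega'$ and $\delta=1-\omega\cdot\omega'\in[0,2]$. Then
\begin{equation}\label{eq:geom}
z\cdot\omega=\frac{\Gamma}{L}-r,\qquad L\ge h,\qquad \Gamma=\delta L(L+r),
\end{equation}
and
\begin{equation}\label{eq:slater}
-z\cdot(y-z)=|z|^2-\Gamma+rL\ge|z|(h+r).
\end{equation}
The set $\Sigma$ is nonempty exactly when $h\le3/5$. In that case $L$ takes every value in $[h,3/5]$, because $d\ge2$.

Substituting Eq.~\eqref{eq:flow} in Eq.~\eqref{eq:gdot} gives, on $\Sigma$,
\begin{equation}\label{eq:gdot2}
(L+r)\,\frac{d}{dt}g_i=m(y)\cdot v+\tfrac34\Gamma-(y-z)\cdot u_i,
\end{equation}
where
\begin{gather}
m(y)=(L+r)\left[\tfrac14\omega'+\tfrac34(1-\delta L^2)\,\omega\right]=\psi(L)\,\omega-\tfrac14z,\label{eq:m}\\
\psi(L)=bL+\tfrac34r,\qquad b=1-\tfrac34\Gamma.\notag
\end{gather}
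For $h\le3/5$, let $U(z,r,v)$ be the vector $u$ of least norm such that
\begin{equation}\label{eq:constraints}
(y-z)\cdot u\ge m(y)\cdot v+\tfrac34\Gamma\qquad\text{for all }y\in\Sigma.
\end{equation}
For $h>3/5$, put $U(z,r,v)=U\bigl((r+\frac65)z/|z|,r,v\bigr)$; this choice serves only to make $U$ continuous. The proposed control law is
\begin{equation}\label{eq:law}
u_i(t)=U\!\left(\frac{p_i(t)-e(t)}{R(t)},\ \frac{r_i}{R(t)},\ v(t)\right).
\end{equation}
Once $T$ is agreed, no pursuer needs information about the others. The speed bound rests on the following inequality.

\begin{lemma}\label{l:key}
Let $0<h\le3/5$ and $r\ge0$. Take finitely many points $y_j\in\Sigma$ and weights $\lambda_j\ge0$ with sum $1$. Put $P=\sum_j\lambda_j(y_j-z)$ and $M=\sum_j\lambda_jm(y_j)$. Then
\begin{equation}\label{eq:key}
|M|+\tfrac34\Gamma\le|P|.
\end{equation}
\end{lemma}
\begin{proof}
\emph{A single point.} By Eqs.~\eqref{eq:geom} and \eqref{eq:m}, $|m(y)|=\mu(L)$, where
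\[
\mu(L)^2=\psi(L)^2-\tfrac12\chi(L)+\tfrac1{16}|z|^2,\qquad
\chi(L)=\psi(L)\Bigl(\frac\Gamma L-r\Bigr)=b\Gamma-\tfrac34r^2-brL+\frac{3r\Gamma}{4L}.
\]
The first form of $m$ gives $\mu(L)^2/(L+r)^2=(1-\frac34\delta L^2)^2-\frac38\delta(1-\delta L^2)$. Therefore
\[
\left(1-\tfrac34\delta L\right)^2-\frac{\mu(L)^2}{(L+r)^2}
=\frac{3\delta}{16}\left[2(1-2L)^2+\delta L^2(1-3L^2)\right].
\]
The bracket is affine in $\delta$ and nonnegative at $\delta=0$. At $\delta=2$ it equals $2(1-L-L^2)(1-3L+3L^2)$, which is positive for $0\le L\le3/5$. Since $\frac34\delta L<1$, it follows that
\begin{equation}\label{eq:single}
\mu(L)\le L+r-\tfrac34\Gamma\qquad(h\le L\le3/5).
\end{equation}

\emph{Several points.} Write $y_j=L_j\omega_j$ and define
\[
\bar L=\sum_j\lambda_jL_j,\qquad a=\Bigl|\sum_j\lambda_jy_j\Bigr|,\qquad
W=\bar L^2-a^2\ge0,\qquad Q=\sum_j\lambda_j\psi(L_j)\omega_j.
\]
The equation of $\Sigma$ and Eq.~\eqref{eq:geom} give
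\begin{align}
|P|^2&=a^2+2r\bar L+r^2=(\bar L+r)^2-W,\label{eq:P}\\
|M|^2&=|Q|^2-\tfrac12\sum_j\lambda_j\chi(L_j)+\tfrac1{16}|z|^2.\label{eq:M}
\end{align}
By Eq.~\eqref{eq:slater}, $|P|\ge h+r\ge\frac34\Gamma$. Put $L_*=|P|-r$ and $D=\bar L-L_*$. Equation~\eqref{eq:P} then yields
\begin{equation}\label{eq:Lstar}
h\le L_*\le\bar L\le3/5,\qquad L_*^2-a^2=2rD\ge0.
\end{equation}
Next, let
\[
\kappa=b+\tfrac54r=1-\tfrac32h^2+\tfrac14r(5-6h)>0.
\]
For $0\le L\le3/5$, $\psi(L)\ge\kappa L$. Hence
\begin{equation}\label{eq:Q}
\psi(\bar L)^2-|Q|^2=\sum_{j,k}\lambda_j\lambda_k\psi(L_j)\psi(L_k)(1-\omega_j\cdot\omega_k)\ge\kappa^2W.
\end{equation}

\emph{Case 1: $\kappa\ge1$.} The function $\chi$ is convex, so Eqs.~\eqref{eq:M} and \eqref{eq:Q} give $|M|^2\le\mu(\bar L)^2-W$. By Eqs.~\eqref{eq:single} and \eqref{eq:P},
\[
|M|^2\le|P|^2-\tfrac32\Gamma(\bar L+r)+\tfrac9{16}\Gamma^2\le\left(|P|-\tfrac34\Gamma\right)^2,
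\]
which proves Eq.~\eqref{eq:key}.

Now suppose that $\kappa<1$, that is, $r<\frac35\Gamma$. Inserting this in $\Gamma=2h^2+2hr$ gives
\begin{equation}\label{eq:small}
\Gamma<\frac{10h^2}{5-6h},\qquad r<\frac{6h^2}{5-6h}<\frac85.
\end{equation}
It suffices to prove
\begin{equation}\label{eq:star}
\psi(L_*)^2-|Q|^2\ge\frac{rD}{2}\Bigl(b+\frac{3\Gamma}{4h^2}\Bigr).
\end{equation}
Indeed, the tangent to $\chi$ at $L_*\ge h$ shows that
\[
\sum_j\lambda_j\chi(L_j)\ge\chi(L_*)+\chi'(L_*)D\ge\chi(L_*)-rD\Bigl(b+\frac{3\Gamma}{4h^2}\Bigr).
\]
With Eqs.~\eqref{eq:M} and \eqref{eq:star}, this gives $|M|\le\mu(L_*)$. Equation~\eqref{eq:single} at $L_*$ then gives Eq.~\eqref{eq:key}.

\emph{Case 2: $\kappa<1$ and $h\le1/5$.} By Eq.~\eqref{eq:small}, $3\Gamma/(4h^2)<2$ and $0.92<b<1$. The right side of Eq.~\eqref{eq:star} is therefore at most $\frac32rD$. The triangle inequality gives $|Q|\le ba+\frac34r=\psi(a)$. By Eq.~\eqref{eq:Lstar},
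\[
\psi(L_*)^2-|Q|^2\ge b^2(L_*^2-a^2)=2b^2rD\ge\tfrac32rD.
\]

\emph{Case 3: $\kappa<1$ and $1/5<h\le3/5$.} By Eq.~\eqref{eq:small},
\[
\kappa+b=2-3h^2-r\left(3h-\tfrac54\right)\ge0.92-0.55\,r>0.
\]
Put $\tilde L=(\bar L+L_*)/2\ge h$. Then $W=2D(\tilde L+r)$ and $\psi(\bar L)^2-\psi(L_*)^2=2bD\psi(\tilde L)$. Equation~\eqref{eq:Q} and $\kappa^2-b^2=\frac54r(\kappa+b)$ give
\[
\psi(L_*)^2-|Q|^2\ge2D\left[\kappa^2(\tilde L+r)-b\psi(\tilde L)\right]
\ge2rD\left[\tfrac54(\kappa+b)(h+r)+b^2-\tfrac34b\right].
\]
Since $h+r=\Gamma/(2h)$ and $b-b^2=\frac34b\Gamma$, Eq.~\eqref{eq:star} follows if $10h(\kappa+b)-12bh^2\ge3$. Substituting $b=1-\frac32h^2-\frac32hr$ gives
\[
10h(\kappa+b)-12bh^2=2h(2-3h^2)(5-3h)+\tfrac12hr(5-6h)^2.
\]
The last term is nonnegative. On $[1/5,3/5]$, the first term is a product of positive concave functions. It is therefore log-concave and attains its minimum at an endpoint. The endpoint values are $3.3088$ and $3.5328$, and both exceed $3$.
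\end{proof}

The passage from Lemma~\ref{l:key} to a single velocity follows the minimax proof of Kirszbraun's extension theorem \cite{minty}.

\begin{lemma}\label{l:U}
On $\{(z,r,v):|z|>r\ge0,\ |v|\le1\}$, the function $U$ is well defined and continuous, and $|U|\le1$.
\end{lemma}
\begin{proof}
It is enough to treat $h\le3/5$. Let $\mathcal C$ be the convex hull of the compact set $\{(y-z,m(y)):y\in\Sigma\}$. The minimax theorem for a bi-affine function on compact convex sets and Lemma~\ref{l:key} give
\[
\max_{|u|\le1}\ \min_{(P,M)\in\mathcal C}(P\cdot u-M\cdot v)
=\min_{(P,M)\in\mathcal C}(|P|-M\cdot v)\ge\tfrac34\Gamma.
\]
So the closed convex set defined by Eq.~\eqref{eq:constraints} meets the unit ball. Its point of least norm is unique and lies in that ball.

The set $\Sigma$ is the image of the nonempty spherical cap $\{|\omega|=1:\ z\cdot\omega+r\ge\frac53\Gamma\}$ under $\omega\mapsto\Gamma\omega/(z\cdot\omega+r)$. It therefore depends continuously on $(z,r)$ in the Hausdorff metric. Let $(z_k,r_k,v_k)\to(z,r,v)$, and let $u$ be a cluster point of $U(z_k,r_k,v_k)$. Then $u$ satisfies the limiting constraints. For $\varepsilon>0$, Eq.~\eqref{eq:slater} shows that $U(z,r,v)-\varepsilon z$ satisfies them with a uniform positive margin, so it is feasible for all large $k$. Hence $|u|\le|U(z,r,v)-\varepsilon z|$. Letting $\varepsilon\to0$ and using uniqueness gives $u=U(z,r,v)$.
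\end{proof}

By Lemma~\ref{l:U} and Carath\'eodory's existence theorem, the closed loop has solutions up to $t_f=\min(t_C,T)$. They are Lipschitz and extend continuously to $t_f$. The results below hold for every such solution.

\begin{remark}
For point capture, the law has a closed form. If $r=0$ and $h\le3/5$, Eq.~\eqref{eq:constraints} reads $(y-z)\cdot(u-u^0)\ge0$, where
\[
u^0=\left(1-\tfrac34\Gamma\right)v-\tfrac34\left[1+(\Gamma^{-1}-1)\,z\cdot v\right]z.
\]
Hence $U$ is the Euclidean projection of $u^0$ onto the circular cone with axis $-z$ and half-angle $\arccos(5h/3)$.
\end{remark}

\subsection{Capture Guarantee}

\begin{theorem}\label{t:main}
Let $d\ge2$, let the speeds be equal, and let the capture radii $r_i\ge0$ be arbitrary. Assume (A1)--(A3) and $\rho<\infty$, and take $T\ge4\rho$. Under the law \eqref{eq:law}, the following hold for every evader input.
\begin{enumerate}[label=(\roman*)]
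\item Every pursuer has speed at most $1$, and $t_C\le T$.
\item For $t<t_C$, the region $S(t)$ lies within distance $\frac9{20}(T-t)$ of the evader.
\item On $[0,t_C)$, the volume $A_e$ is strictly decreasing, and
\[
A_e(t)\le\left(\tfrac98\right)^{(d+1)/2}A_e(0)\left(1-\frac tT\right)^{d}.
\]
\end{enumerate}
In particular, $\rho\le T^*\le4\rho$.
\end{theorem}

\begin{proof}
The speed bound is Lemma~\ref{l:U}. Let $t_1\in(0,t_f]$ be the largest time such that $e(t)$ is interior to $\mathcal B(t)$ for all $t<t_1$. By Lemma~\ref{l:klein}, $|y|<3/5$ on $\mathcal B(t)$ for $t<t_1$.

\emph{Step 1: covered points stay covered.} Let $q(t)\in\mathcal B(t)$ follow Eq.~\eqref{eq:flow}, and put $g(t)=g_i(q(t),t)$. The claim is that $g(s)\le0$ implies $g(t)\le0$ for $s\le t<t_1$. If not, there is $s_0<t_1$ such that $g(s_0)=0$ and $g>0$ on an interval immediately to the right of $s_0$. At $s_0$, $y\in\Sigma$ and $0<h\le|y|<3/5$. For $t$ slightly larger than $s_0$, the point
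\[
\hat y=\frac{\Gamma\,y}{z\cdot y+r|y|}
\]
therefore belongs to the current set $\Sigma$. The identity
\[
2(\Gamma-z\cdot y-r|y|)=\frac gR\,\bigl(|y-z|+|y|+r\bigr)
\]
shows that $|\hat y-y|\le Cg$ for a constant $C$.

Regard the right side of Eq.~\eqref{eq:gdot}, with $\dot q$ given by Eq.~\eqref{eq:flow}, as a function of $y$. It is Lipschitz near $y(s_0)$, uniformly for $t$ near $s_0$, because the inputs are bounded and $y(s_0)$ differs from $0$ and from $z(s_0)$. By Eqs.~\eqref{eq:gdot2} and \eqref{eq:constraints}, it is nonpositive at $\hat y$. Hence $\dot g\le C'g$ almost everywhere just after $s_0$, for a constant $C'$. Gronwall's inequality gives $g\le0$ there, a contradiction.

\emph{Step 2: capture.} Since $T/4\ge\rho$, Eq.~\eqref{eq:covered} shows that every point of $\partial\mathcal B(0)$ is covered by some pursuer. By Step~1, the same pursuer covers its image under $\Phi_t$ for $t<t_1$.

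Suppose that $t_1<t_f$. Then $e(t_1)\in\partial\mathcal B(t_1)$, because $\Phi_t^{-1}(e(t))$ is continuous in $t$. By continuity, $g_i(e(t_1),t_1)\le0$ for some $i$. This means capture at $t_1<t_C$, which is impossible. So $t_1=t_f$.

Now follow any one boundary point $q(t)$ and a pursuer $i$ that covers it. For $t<t_f$,
\[
|p_i-e|\le|p_i-q|+|q-e|\le r_i+2|q-e|\le r_i+\tfrac65R(t).
\]
Since $R(t)\to0$ as $t\to T$, an evader that is not captured before $T$ is captured at $T$. This proves (i) and shows that $t_f=t_C$.

\emph{Step 3: the region.} Let $t<t_C$. If some $q\in S(t)$ lay outside $\mathcal B(t)$, the segment from $e$ to $q$ would meet $\partial\mathcal B(t)$ before reaching $q$. That point would be covered, contrary to Property~\ref{p:convex}. So $S(t)\subseteq\mathcal B(t)$, and (ii) follows from $\frac35R=\frac9{20}(T-t)$.

By Property~\ref{p:convex}, the uncovered points are dense in $S(t)$. By Step~1, each of them is the image of a point that was uncovered at every earlier time. Since $S(s)$ is compact,
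\begin{equation}\label{eq:nest}
S(t)\subseteq\Phi_t\circ\Phi_s^{-1}\bigl(S(s)\bigr),\qquad0\le s\le t<t_C.
\end{equation}
Along a flow line in $\mathcal B$, Liouville's formula for the Jacobian determinant $J$ of $\Phi_t$ gives
\[
\frac{d}{dt}\log J=\frac{-d+(d+1)\,v\cdot y}{T-t}\le\frac{3-2d}{5(T-t)}<0.
\]
With Eq.~\eqref{eq:nest}, this shows that $A_e$ is strictly decreasing. By Eq.~\eqref{eq:pair}, the derivative of $\log(1-|y|^2)$ is $2\,v\cdot y/(T-t)$. Therefore
\[
J(t)=\left(1-\frac tT\right)^d\left(\frac{1-|y(t)|^2}{1-|y(0)|^2}\right)^{(d+1)/2}.
\]
Since $|y(0)|\le1/3$, this proves (iii). The last assertion follows by taking $T=4\rho$ and using Proposition~\ref{p:lower}.
\end{proof}

\begin{remark}
In the plane, (iii) gives $A_e(t)\le1.2\,A_e(0)(1-t/T)^2$, a bound that vanishes in finite time. For comparison, let $n_i$ be the outward normal of the $i$th edge of the cell and $\ell_i>0$ its distance from the centroid. The contraction of \cite{kumar} moves that edge inward at speed $K\ell_i$ without turning it. The pursuer is the evader's mirror image in the edge, so $u_i=v-2(n_i\cdot v+K\ell_i)n_i$. If the evader runs parallel to the edge at unit speed, then $|u_i|^2=1+4K^2\ell_i^2>1$.
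\end{remark}

\begin{remark}
As in \cite{kumar}, the evader's speed limit need not be known. Choose $V_0>0$, put $V(t)=\max(|v(t)|,V_0)$, and apply Theorem~\ref{t:main} with $T=4\rho$ in the time variable $\int_0^tV$. The pursuers' speeds are then at most $V(t)$, and capture occurs by time $4\rho/V_0$.
\end{remark}

A speed advantage can make $\rho$ much smaller than its value at equal speeds. Since Theorem~\ref{t:main} allows unequal capture radii, it also gives a bound in terms of this smaller radius.

\begin{proposition}\label{p:fast}
Under (A1)--(A3), for any speeds $\nu_i\ge1$ and radii $r_i\ge0$, one has $\rho\le T^*\le5\rho$.
\end{proposition}
\begin{proof}
By Proposition~\ref{p:lower}, it remains to prove the upper bound for $\rho<\infty$. Consider the auxiliary game with equal speeds and radii $r_i'=r_i+(\nu_i-1)\rho$. Suppose that its capture condition does not already hold at time $0$. On the sphere $|q-e(0)|=\rho$, the functions $g_i(\cdot,0)$ of the two games coincide. By Eq.~\eqref{eq:covered}, this sphere is covered in the auxiliary game. Property~\ref{p:convex} then shows that the auxiliary region has radius at most $\rho$.

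In either case, Theorem~\ref{t:main} gives $|p_i-e|\le r_i'$ for some $i$ by time $4\rho$. If $\nu_i=1$, this is capture. Otherwise pursuer $i$ heads straight for the evader at full speed. The distance decreases at rate at least $\nu_i-1$, so capture follows within a further time $\rho$.
\end{proof}

\section{Analytical Case Studies}\label{sec:5}

The speeds are equal throughout this section.

\subsection{Case 1: Stationary Evader}

Place $N\ge3$ pursuers with $r_i=0$ at equal spacing on a circle of radius $2$ about the evader in the plane. The cell is a regular polygon of inradius $1$, so $\rho=1/\cos(\pi/N)$. An evader that stands still is not captured before time $2$. Thus $T^*/\rho\ge2\cos(\pi/N)$, and the factor $4$ in Theorem~\ref{t:main} cannot be replaced by any number below $2$.

\subsection{Case 2: Maneuvering Evader against Fixed Lines of Sight}

Parallel pursuit \cite{psh,kr} and the contraction of \cite{kumar} keep the direction of $p_i-e$ fixed for each pursuer that they use. At equal speeds, no policy with this feature achieves a factor independent of the dimension.

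\begin{proposition}
Let $n_1,\dots,n_{2d}$ be the coordinate unit vectors of $\mathbb R^d$ and their negatives. Let $p_i(0)=e(0)+2n_i$ and $r_i=0$. The law \eqref{eq:law} with $T=4\rho$ guarantees capture by time $4\sqrt d$. No admissible policy that keeps the directions of all $p_i-e$ fixed guarantees capture by a time less than $2d$.
\end{proposition}
\begin{proof}
The cell is a cube with $\rho=\sqrt d$, which gives the first claim. For the second, write $p_i-e=\sigma_in_i$, so that $\sigma_i(0)=2$ and $|v+\dot\sigma_in_i|\le1$. While $v=n_k$, this forces $\dot\sigma_k\ge-2$ and $\dot\sigma_i\ge0$ for $i\ne k$. Let the evader use each velocity $n_k$ in turn, for a time $1-\varepsilon$ each. Then all $\sigma_i$ remain at least $2\varepsilon$ up to time $2d(1-\varepsilon)$, and $\varepsilon>0$ is arbitrary.
\end{proof}

\subsection{Case 3: Capture using Sampled Position Information}\label{sec:sampled}

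\begin{proposition}
Let $\rho<\infty$. Suppose that the pursuers observe only the evader's positions at the times $0,\Delta,2\Delta,\dots$. They can then ensure that $|p_i-e|\le r_i+\Delta$ for some $i$ by time $4\rho+\Delta$.
\end{proposition}
\begin{proof}
The pursuers wait until time $\Delta$ and then apply Theorem~\ref{t:main} to a virtual evader $\tilde e$. During $[k\Delta,(k+1)\Delta]$, $k\ge1$, it moves uniformly from $e((k-1)\Delta)$ to $e(k\Delta)$. Its velocity is known and has norm at most $1$, so it is captured by time $4\rho+\Delta$. Comparing both evaders with $e(k\Delta)$ gives
\[
|\tilde e(t)-e(t)|\le\bigl((k+1)\Delta-t\bigr)+(t-k\Delta)=\Delta.\qedhere
\]
\end{proof}

In the setting of \cite{kumar}, the evader starts inside the pursuers' convex hull and the capture radius is $r_c>0$. One may then run the law with $r_i=0$ and $\Delta=r_c$. This captures the evader by time $4\rho+r_c$, where $\rho$ is the distance to the farthest vertex of its Voronoi cell. It needs neither velocity measurements nor a speed advantage.

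\section{Conclusion}\label{sec:6}

Pursuers with no speed advantage can confine a bounded proximity region to a set that moves by hyperbolic isometries of a shrinking ball. Using the evader's current velocity, they decrease the volume of the region monotonically and capture the evader within four times its initial radius. That radius therefore determines the minimum capture time up to a factor of $4$, for any team size, any capture radii and any dimension $d\ge2$. The factor is $5$ when some pursuers are faster. For equal speeds, the best universal factor lies between $2$ and $4$. Its value, and the exact minimum time for general configurations, are not determined here.

\end{document}
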